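# A complexity dichotomy for bound-constrained optimization problems governed by two-dimensional scalar conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the global solution of least-squares tracking problems for $u_t+f(u)_x+g(u)_y=0$, in which the control is the initial datum and is subject to prescribed pointwise bounds. The flux is assumed to be $C^3$ and efficiently computable, with $(f'',g'')\neq0$. If the vector $(f'',g'')$ has a constant direction, a shortest-path method finds a control whose cost is within $\varepsilon$ of the infimum, in time polynomial in $1/\varepsilon$ and in the size of the data. For every other such flux the same task is NP-hard, for each fixed terminal time and regularization parameter. If the regularization parameter is positive and some linear combination of $f$ and $g$ is uniformly convex, the dichotomy persists for constant bounds, provided the target and the reference state may take large values.

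**Keywords** Optimal control · Multidimensional conservation laws · Global optimization · Computational complexity

## 1 Introduction

We ask when optimization problems governed by two-dimensional (2-D) scalar conservation laws can be solved to global optimality. Our model is the tracking problem

$$\min_{u_0}J(u_0),\qquad J(u_0):=\frac12\iint_{\mathbb R^2}\big(u(x,y,T)-u_d\big)^2\,dx\,dy+\frac\alpha2\iint_{\mathbb R^2}(u_0-u^*)^2\,dx\,dy, \tag{1.1a}$$

where $\alpha\ge0$ and $u$ is the entropy solution of

$$u_t+f(u)_x+g(u)_y=0,\qquad u(x,y,0)=u_0(x,y). \tag{1.1b}$$

The control is any measurable function satisfying

$$u_a(x,y)\le u_0(x,y)\le u_b(x,y). \tag{1.1c}$$

Most work on such problems concerns first-order information. In the one-dimensional (1-D) case, adjoint equations in the presence of shocks and their discretizations were studied in [2,11,19]. Multidimensional sensitivity calculi for piecewise regular solutions were developed in [15] and recently in [8]. Chertock, Herty and Kurganov [3] proposed an Eulerian–Lagrangian adjoint iteration for general 2-D fluxes, without the bounds (1.1c). In their experiments, it recovers discontinuous targets. Their 2-D test uses the flux $f=g=u^2/2$.

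Global information is available mainly for 1-D convex fluxes. The attainable states and their preimages were characterized in [5,9], and a tracking problem was reduced to a projection onto a convex set in [1]. The lack of a multidimensional characterization was pointed out in [7]. Nonlinear tracking problems may have several global minimizers [4], but this alone does not make them hard to solve. Hardness is known for a discrete analog, the preimage problem for the Game of Life [17]. We are not aware of an earlier classification of fluxes by the complexity of (1.1a)–(1.1c).

In this paper, we show that the answer is governed by the Wronskian

$$W:=f''g'''-g''f'''.$$

For efficiently computable $C^3$ fluxes, we prove the following.

- If $W\equiv0$ and $(f'',g'')$ does not vanish, the problem can be solved globally to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ and in the size of the data (Theorem 3.1).
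- If $W\not\equiv0$, the same task is NP-hard for every fixed rational $T>0$ and $\alpha\ge0$ (Theorem 5.1).
- If, in addition, $\alpha>0$ and a linear combination of $f$ and $g$ is uniformly convex, the task remains NP-hard for constant bounds. In this statement $u_d$ and $u^*$ may be polynomially large (Theorem 5.2).

Thus, unless $\mathrm P=\mathrm{NP}$, the flux tested in [3] belongs to the only tractable class among fluxes with nonvanishing $(f'',g'')$. The problem is NP-hard for $(u^2/2,\,u^3/3)$, and for $(u^2/2,\,u^2/2+cu^3)$ with any rational $c\ne0$. For these fluxes, no improvement of the forward solver, the adjoint solver or the descent step can give a polynomial-time guarantee of global optimality.

The main difficulty in the hardness proof is that the flux cannot be designed to simulate a computation. In addition, all measurable controls must be taken into account, so discrete decisions have to be produced by the equation itself. We obtain them from the relaxation of a weak shock. When $W\not\equiv0$, mass placed next to such a shock settles along a whole cone of directions, which creates an all-or-nothing alternative. A second, stronger shock then adds up the masses that it absorbs.

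The paper is organized as follows. In Sect. 2, we specify the computational problem. The polynomial-time method is presented in Sect. 3. In Sect. 4, we prove the relaxation estimate, which is used in Sect. 5 to establish the hardness results.

## 2 The optimization problem

We fix rational numbers $T>0$ and $\alpha\ge0$, and a compact state interval $I=[m_-,m_+]\ni0$ with rational endpoints $m_-<m_+$. The flux $F=(f,g)$ is also fixed, and we assume that:

**(A1)** $F\in C^3(I;\mathbb R^2)$;

**(A2)** $F$ can be evaluated to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$.

Polynomials with rational coefficients satisfy both assumptions.

An *instance* consists of a square $Q=(-R,R)^2$, $R\in\mathbb N$, and functions $u_a,u_b,u_d,u^*$. They vanish outside $Q$ and take constant rational values on the cells of a uniform Cartesian grid in $Q$. The bounds satisfy $m_-\le u_a\le u_b\le m_+$. The *size* $N$ of the instance is its bit length plus $R+\|u_d\|_\infty+\|u^*\|_\infty$. An admissible control is *$\varepsilon$-optimal* if $J(u_0)\le\inf J+\varepsilon$, where the infimum is over all measurable functions satisfying (1.1c). The number $1/\varepsilon$ is given in unary.

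We use the following standard facts [6,12]. Entropy solutions $u(t)=\mathcal S_tu_0$ are continuous in time with values in $L^1_{\rm loc}$, and any two of them satisfy

$$\partial_t(u-v)^++\operatorname{div}\big(\mathbf 1_{\{u>v\}}(F(u)-F(v))\big)\le0. \tag{2.1}$$

This gives the comparison principle, $L^1$-contraction and finite speed of propagation. A weak solution that is constant on the pieces of a polyhedral partition is an entropy solution if each jump satisfies Oleinik's condition. That is, when $u$ drops from $u_l$ to $u_r$ in the direction of the spatial normal $\mathbf n$, the graph of $\mathbf n\cdot F$ over $[u_r,u_l]$ must lie below its chord.

**Remark 2.1** For $BV$ data, the Lax–Friedrichs scheme converges in $L^1$ with order $1/2$, with a constant proportional to the total variation [13]. The cost of a given step function can therefore be computed to accuracy $\varepsilon$ in polynomial time. In particular, finding an $\varepsilon$-optimal step function is at least as hard as approximating $\inf J$.

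**Remark 2.2** By contraction, $J$ is Lipschitz continuous in $u_0,u_d,u^*$ with respect to $L^1$, with a constant $\mathcal O(N)$. Truncating a control to new bounds shows that $\inf J$ depends on $u_a,u_b$ in the same way. We may thus use affine changes of coordinates and data on polynomially many polygons with efficiently computable vertices. Resampling on a polynomially fine grid causes an error below any prescribed inverse polynomial.

## 3 Numerical method for the case $W\equiv0$

In this section, we assume that $W\equiv0$ and $F''\neq0$ on $I$. The polar angle of $F''$ has derivative $W/|F''|^2=0$. After a rotation and a passage to a moving frame, equation (1.1b) therefore reads

$$u_t+\phi(u)_x=0,\qquad \min_I\phi''>0, \tag{3.1}$$

with $y$ as a parameter. We resample the data in these coordinates. The problem then splits into polynomially many 1-D problems, one for each row of cells, and it suffices to solve one of them. Below, $C$ and the constants in $\mathcal O(\cdot)$ are bounded by polynomials in the original size $N$.

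### 3.1 Discretization of the Hopf–Lax formula

Let $U(x)=\int_0^xu_0$. By the Hopf–Lax formula [6,14], $u(\cdot,T)=V'$, where

$$V(x)=\min_z\{U(z)+L(x-z)\},\qquad L(r):=\max_{u\in I}\{ru-T\phi(u)\}.$$

The minimum is attained with $|x-z|\le\Lambda:=T\max_I|\phi'|$. The function $L'$ is nondecreasing and Lipschitz continuous, with values in $I$. Hence $V''\le C$, and $V'$ has total variation at most $C$.

We take a mesh size $h$ that refines the data grid and satisfies $m_\pm\in h\mathbb Z$, and we round the values of the data to $h\mathbb Z$. A *discrete control* takes an admissible value $u_i\in h\mathbb Z$ on each cell $(ih,(i+1)h)$. We put $U_i=U(ih)$.

Next, we compute a nondecreasing sequence $l_k\in I\cap h\mathbb Z$ with $l_k=L'(kh)+\mathcal O(h)$, and define $L_0=0$ and $L_{k+1}-L_k=hl_k$. We choose integers $K',K=\mathcal O(1/h)$ such that $(-K'h,K'h)$ contains the $\Lambda$-neighborhood of the support of the data and $Kh\ge K'h+\Lambda$. The discrete state and cost are

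$$V_j=\min_{|i|\le K}(U_i+L_{j-i})\quad(|j|\le K'),\qquad v_j=\frac{V_{j+1}-V_j}{h}, \tag{3.2}$$

$$J^h=\frac h2\sum_j\big(v_j-(u_d)_j\big)^2+\frac{\alpha h}2\sum_i(u_i-u_i^*)^2 .$$

To estimate the error, we use the inequality

$$\|w'\|_2^2\le\|w\|_\infty\big(TV(w')+2\|w'\|_\infty\big) \tag{3.3}$$

on a bounded interval, which follows by integration by parts. We have $V_j=V(jh)-L(0)+\mathcal O(h)$. Moreover, $v_j\in I$ and $v_{j+1}-v_j\le Ch$, because both properties are preserved by taking minima. The sequence $v_j$ thus has total variation at most $C$, and (3.3) gives $|J^h-J|\le Ch^{1/2}$ for every discrete control.

Conversely, replace an arbitrary admissible control by its rounded cell averages. This changes $U$, and hence $V$, by $\mathcal O(h)$. By (3.3), the tracking term changes by $\mathcal O(h^{1/2})$. By Jensen's inequality, the regularization term increases by at most $\mathcal O(h)$. A minimizer of $J^h$ is therefore $Ch^{1/2}$-optimal.

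### 3.2 Minimization of the discrete cost

Consider the residual $E(i,j)=U_i+L_{j-i}-V_j$. It satisfies

$$E(i+1,j)-E(i,j)=h(u_i-l_{j-i-1}),\qquad E(i,j)-E(i,j+1)=h(v_j-l_{j-i})=:d_j(i), \tag{3.4}$$

and $d_j(i)$ is nondecreasing in $i$. The first relation in (3.2) says that $E\ge0$ and that $E$ vanishes somewhere in each row $j$. We will show that it is enough to check this along one monotone lattice path.

**Global Optimization Algorithm**

1. Form the vertices $(i,j,E)$ with $|i|\le K$, $|j|\le K'$ and $E\in h^2\mathbb Z\cap[0,C]$, where $C$ bounds all residuals of discrete controls. Add a binary flag recording whether $E=0$ has occurred in the current row.
2. For each admissible value $u_i$, add an edge from $(i,j)$ to $(i+1,j)$ of cost $\frac{\alpha h}2(u_i-u_i^*)^2$. Update $E$ by (3.4).
3. If the flag is set, then for each $v_j\in[l_{j-i},l_{j-i+1}]\cap h\mathbb Z$ add an edge from $(i,j)$ to $(i,j+1)$ of cost $\frac h2(v_j-(u_d)_j)^2$. Update $E$ by (3.4).
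4. Find a shortest path that starts at $(-K,-K')$, with any $E$, and ends at $(K,K')$ with the flag set. Return its values $u_i$.

A path determines all $u_i$ and $v_j$. We fix the additive constant in $V_j$ so that the labels along the path equal $E(i,j)$. If the path leaves row $j$ at a column smaller than $i$, step 3 and the monotonicity of $d_j$ give $E(i,j)\ge E(i,j+1)$. If it enters row $j$ at a column larger than $i$, they give $E(i,j)\ge E(i,j-1)$. Moving within column $i$ toward the path, we obtain $E(i,j)\ge0$. Each row contains a zero, so (3.2) holds and the cost of the path is $J^h$.

Conversely, take a discrete control and let $i(j)$ be the smallest minimizer in (3.2). Then

$$d_j(i(j))\le0\le d_j(i(j+1)).$$

If $i(j+1)<i(j)$, the second inequality would be strict, contrary to monotonicity. Hence $i(j)\le i(j+1)$, and some $i$ between them satisfies $d_j(i-1)\le0\le d_j(i)$. This is the condition in step 3. Changing rows at these columns gives an admissible path through all points $(i(j),j)$.

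The graph is acyclic and has size polynomial in $N$ and $1/h$. We have proved the following result.

**Theorem 3.1** *Assume (A1), (A2), $W\equiv0$ and $F''\ne0$ on $I$. Then an $\varepsilon$-optimal step function for (1.1a)–(1.1c) can be computed in time polynomial in $N$ and $1/\varepsilon$.*

**Remark 3.1** The monotonicity of the Hopf–Lax minimizers was used for an unconstrained tracking problem in [1]. Carrying the residual along the path allows us to include the bounds and the regularization term.

## 4 Relaxation of a perturbed shock

In two dimensions, a shock between two constant states may have any shape whose normals lie in a certain cone. Serre [18] studied these nonplanar shocks and their asymptotic stability. We need a related estimate with an algebraic rate that is uniform over all measurable perturbations.

Let $z=(X,Y)$ and consider

$$\theta_\tau+\operatorname{div}H(\theta)=0,\qquad H(\theta)=-\theta(1-\theta)e(\theta), \tag{4.1}$$

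where $e\in C^1([0,1];\mathbb R^2)$ satisfies

$$e(1/2)=(1,0),\qquad |e'-(0,1)|\le1/50. \tag{4.2}$$

In particular, $|e(\theta)-(1,\theta-\frac12)|\le1/100$. We write $\theta^0=\mathbf 1_{\{X<0\}}$, $B_r=\{|z|<r\}$ and $\Gamma=\{|Y|\le X/4\}$.

**Lemma 4.1** *Let $0\le\theta\le1$ be an entropy solution of (4.1) that equals $\theta^0$ outside $B_2$ for all $\tau\ge0$. Let $A,P\subset B_2$ be measurable sets with $A-P\subset\Gamma$. Then, with an absolute constant $C$,*

$$\int_A\theta(\tau)\,dz\,\int_P\big(1-\theta(\tau)\big)\,dz\le C\tau^{-1/8}.$$

*Proof* We may assume that $\tau\ge4$. Put $r=\tau^{-1/2}$, $v=\theta-\theta^0$ and $m(s)=\int\theta(s)(1-\theta(s))\,dz$.

*Step 1: A time interval with few intermediate values.* The first moment of $v$ is bounded, and

$$\frac{d}{ds}\int Xv\,dz=\int H_1(\theta)\,dz\le-\frac{m(s)}2 .$$

Hence there is $s_0\in[0,\tau-2]$ such that

$$\int_0^\infty m\,ds\le C,\qquad \int_{s_0}^{s_0+2}m\,ds\le Cr^2. \tag{4.3}$$

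We also note that, for $|\zeta|\le4$ and $s'\ge0$, the functions

$$s\mapsto\int_{B_7}\big(\theta(s+s',z+\zeta)-\theta(s,z)\big)^\pm\,dz\quad\text{are nonincreasing}. \tag{4.4}$$

Indeed, outside $B_6$ both solutions are stationary with values in $\{0,1\}$, so the flux in (2.1) vanishes there.

*Step 2: Two entropy inequalities.* For $k\in\{1/10,9/10\}$, consider the concave entropy $\eta_k=\min(\theta,k)-k\theta$. Its flux is

$$H(\min(\theta,k))-kH(\theta)=R_k(\theta)-\theta e_k,\qquad e_k:=-H(k),$$

where this identity defines $R_k$. Both $\eta_k$ and $R_k$ are Lipschitz continuous and vanish at $0$ and $1$. Therefore

$$e_k\cdot\nabla\theta=\partial_s\eta_k+\operatorname{div}R_k-\mu_k,\qquad \mu_k\ge0,\qquad |\eta_k|+|R_k|\le C\theta(1-\theta). \tag{4.5}$$

Testing with a cutoff function shows that $\mu_k$ has mass at most $C$ on $(s_0,s_0+2)\times B_3$.

By (4.2), the slopes of the two vectors $e_k$ are within $0.02$ of $\pm0.4$. They are thus uniformly independent, and their nonnegative span contains $\Gamma$. Taking linear combinations in (4.5), we obtain

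$$\partial_jv=\partial_sa_j+\operatorname{div}\mathbf b_j+\pi_j,\qquad j=1,2, \tag{4.6}$$

for $s\in(s_0,s_0+2)$. All terms are supported in $\overline{B_2}$. The measures $\pi_j$ have total variation at most $C$. By (4.3), the space-time $L^2$ norms of $a_j$ and $\mathbf b_j$ are at most $Cr$.

*Step 3: Exclusion of fine oscillations.* This step is a quantitative compactness argument in the spirit of Murat's lemma [16]. Using the heat semigroup, define

$$\Phi_j=\partial_j\int_0^{r^2}\exp(t\Delta)v\,dt .$$

These functions are continuous in $(s,z)$, and $|\Phi_j|\le Cr$. Plancherel's theorem and (4.1) give

$$\|\nabla\Phi_j\|_2\le\|v\|_2\le C,\qquad \|\partial_s\Phi_j\|_2\le\|H(\theta)\|_2\le C.$$

Let $\omega\ge0$ be a translate of a fixed smooth function with integral one, supported in $(s_0,s_0+1)$. We test (4.6) with $\omega\Phi_j$, which is justified by mollification, and sum over $j$. This yields

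$$\int\omega(s)\,\big\langle v,(1-\exp(r^2\Delta))v\big\rangle\,ds\le Cr .$$

For $|\zeta|\le r$ we have $|\exp(i\xi\cdot\zeta)-1|^2\le C(1-\exp(-r^2|\xi|^2))$. So at some time in $(s_0,s_0+1)$, the bound $\|v(\cdot+\zeta)-v\|_2^2\le Cr$ holds for all such $\zeta$. By the Cauchy–Schwarz inequality and (4.4),

$$\|\theta(s,\cdot+\zeta)-\theta(s)\|_{L^1(B_7)}\le Cr^{1/2},\qquad |\zeta|\le r,\quad s\ge s_0+1. \tag{4.7}$$

*Step 4: Monotonicity along the cone.* Let $\theta_r$ be the spatial mollification of $\theta$ with a standard kernel supported in $B_r$, and put $\bar\theta=\int\omega(s-1)\theta_r(s)\,ds$. By (4.1), $\|\partial_s\theta_r\|_1\le Cm/r$. Thus (4.3), (4.5) and (4.7) imply

$$\|(e_k\cdot\nabla\bar\theta)^+\|_1\le Cr,\qquad \|\theta(s)-\bar\theta\|_{L^1(B_{11})}\le Cr^{1/2}\quad(s_0+1\le s\le s_0+2).$$

It follows that, for $\zeta\in\Gamma\cap B_4$ and $0\le s'\le1$,

$$\int_{B_7}\big(\theta(s,z+\zeta)-\theta(s,z)\big)^+dz\le Cr^{1/2},\qquad \|\theta(s+s')-\theta(s)\|_1\le Cr^{1/2} \tag{4.8}$$

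at $s=s_0+1$. By (4.4), both bounds hold at all later times.

The second bound gives $m(\tau)\le m(\tau+s')+C(1+s')r^{1/2}$ for every $s'\ge0$. Averaging over $0<s'<r^{-1/4}$ and using (4.3), we find $m(\tau)\le Cr^{1/4}$. Finally,

$$\theta(z')(1-\theta(z))\le(\theta(z')-\theta(z))^++\theta(z)(1-\theta(z)).$$

We integrate over $z'\in A$ and $z\in P$ and apply the first bound in (4.8). The result is at most $Cr^{1/4}=C\tau^{-1/8}$. $\square$

**Remark 4.1** At large times, either $A$ is almost empty or $P$ is almost full. This fails when $e$ has a constant direction, since the lines in that direction can then be filled independently.

## 5 A complexity analysis

We now assume that $W\not\equiv0$. In this section, the constants $c,C>0$ depend only on $F,I,T,\alpha$ and the fixed choices made in Sect. 5.2.

### 5.1 An exact covering problem

We are given $n$ intervals $(p_i,q_i)$ with integer endpoints $0\le p_i<q_i\le n$, and weights $w_i\in\{1,3\}$. We are also given a demand $D$, which vanishes outside $(0,n)$ and takes an integer value $D_k\in[0,3n]$ on each $(k,k+1)$. The question is whether some $S\subset\{1,\dots,n\}$ satisfies

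$$\sum_{i\in S}w_i\mathbf 1_{(p_i,q_i)}=D\quad\text{a.e.} \tag{5.1}$$

This problem is NP-hard, by reduction from Exact Cover by 3-Sets [10]. Let $C_1,\dots,C_m$ be triples whose union is $\{1,\dots,q\}$. For each $j$, take the interval $(0,j)$ with weight $3$ and the intervals $(j,m+k)$, $k\in C_j$, with weight $1$. Set $n=4m$ and $D=\sum_{k=1}^q\mathbf 1_{(0,m+k)}$.

Comparing the jumps in (5.1) at $j$ shows that the four intervals of $C_j$ are selected together or not at all. Comparing them at $m+k$ shows that $k$ lies in exactly one selected triple. Conversely, an exact cover gives a solution of (5.1).

We write $c_i=w_i(q_i-p_i)\le3n$ and $B=\int D\le3n^2$.

### 5.2 Normalization of the flux

We choose a rational interior point of $I$ at which $W\neq0$ and measure $u$ from that point. Then $F''(0)$ and $F'''(0)$ are linearly independent. Fix a rational linear form $\xi$ with $\xi(F''(0))>0$. Fix also a rational $b>0$ so small that $[-b,b]$ lies in the state interval, $\xi(F'')>0$ there, and the divided difference

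$$F[0,0,-b]=\tfrac12F''(0)-\tfrac b6F'''(0)+o(b)$$

is not parallel to $F''(0)$.

Let $\sigma>0$ be small. In the frame moving with velocity $F[0,\sigma]$, the flux is, up to a constant,

$$u(u-\sigma)G(u),\qquad G(u):=F[0,\sigma,u].$$

As the new coordinate $x$ we take a multiple of $\xi$, and as $y$ a linear form vanishing on $G(-b)$. We normalize both so that $G(\sigma/2)=(1,1)$. As $\sigma\to0$, these coordinates converge to a nonsingular pair. They therefore multiply $J$ by a computable factor between $c$ and $C$, which we omit. Keeping the notation $(f,g)$ for the new flux, we have

$$f(0)=f(\sigma)=0,\qquad g(-b)=g(0)=g(\sigma)=0,\qquad f''\ge c,\quad |F''|\le C\ \text{ on }[-b,b]. \tag{5.2}$$

On $[0,\sigma]$ this gives $|F'|\le C\sigma$ and $|F|\le C\sigma^2$. The shock from $0$ to $-b$ moves to the left with speed $s:=f(-b)/b\ge c$.

As $\sigma\to0$, we have $G(\sigma/2)\to F''(0)/2$, and $G'\to F'''(0)/6$ uniformly on $[0,\sigma]$. These limits are independent, so $G_2'-G_1'$ tends to a nonzero number. We fix a rational $\beta$ within one percent of it.

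### 5.3 The data and a family of exact solutions

Let $\delta_0>0$ be a sufficiently small rational constant, and set

$$\delta=\delta_0n^{-4},\quad \sigma=\delta^4,\quad \lambda=\delta^{68},\quad \rho=\delta^2\lambda,\quad \mu=\frac{|\beta|\sigma^2\lambda}{15},\quad M=\mu\rho .$$

Here $\rho$ represents the unit of length in (5.1), and $M$ the unit of mass. With the $i$th interval we associate the variables

$$X=1+\frac x\lambda,\qquad Y=\frac{y-x-p_i\rho}{\beta\sigma\lambda}-10i,\qquad \tau=\frac{\sigma t}\lambda,\qquad \theta=\frac u\sigma. \tag{5.3}$$

For $0\le u\le\sigma$, they turn (1.1b) into (4.1) with

$$e(\theta)=\Big(G_1(\sigma\theta),\ \frac{(G_2-G_1)(\sigma\theta)}{\beta\sigma}\Big),$$

and (4.2) holds. In these variables we define a trapezoid, its tip, and a patch at its base:

$$K_i=\Big\{0<X<1+\delta^2(q_i-p_i),\ |Y|<1+\frac{w_i}{30}-X\Big\},$$

$$A_i=K_i\cap\{X>1\},\qquad P_i=\Big\{0<X<\delta^3c_i,\ |Y|<\frac1{30}\Big\}.$$

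We have $K_i\subset B_2$ and $A_i-P_i\subset\Gamma$. The axes of different trapezoids are at least $10$ apart in $Y$, so their closures are disjoint.

We use the same letters for the corresponding sets in the $(x,y)$-plane, and put $K=\bigcup K_i$ and $P=\bigcup P_i$. Since $dx\,dy=|\beta|\sigma\lambda^2\,dX\,dY$, their areas in that plane satisfy

$$\sigma|P_i|=\delta c_iM,\qquad \sigma|K|\le Cn\delta^{-2}M,\qquad \sigma^2|K|\le Cn\delta^2M. \tag{5.4}$$

Let $m_i(y)=\sigma|\{x:(x,y)\in A_i\}|$. Then $0\le m_i\le\mu w_i$. Outside the $Cn\delta^2\rho$-neighborhoods of the endpoints of $(p_i\rho,q_i\rho)$, this function equals $\mu(w_i+\mathcal O(n\delta^2))$ inside the interval and vanishes outside it. Hence

$$\|m_i-\mu w_i\mathbf 1_{(p_i\rho,q_i\rho)}\|_1\le Cn^2\delta^2M. \tag{5.5}$$

For $S\subset\{1,\dots,n\}$, let $K_S=\bigcup_{i\in S}K_i$ and

$$\hat u_S=\sigma\mathbf 1_{\{x<-\lambda\}\cup K_S}.$$

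This is a stationary entropy solution. Indeed, in the variables (5.3) its jumps have outward normals $\mathbf n=(1,0)$ or $(1,\pm1)$, and $\mathbf n\cdot H\le0$ on $[0,1]$.

We now add the strong shock. Put $x_s(t)=s(T-t)$, and define $\psi_S(t,y)$ for $t\le T$ by

$$b\big(\psi_S-x_s(t)\big)=\sigma\big|\{x>\psi_S:(x,y)\in K_S\}\big|. \tag{5.6}$$

The right-hand side is continuous and nonincreasing in $\psi_S$, so the solution is unique and piecewise affine. The edges of the trapezoids are vertical or have slopes $1\pm\beta\sigma$. Consequently,

$$|\partial_y\psi_S|\le Cn\sigma,\qquad 0\le\psi_S-x_s\le\ell:=3n\mu/b. \tag{5.7}$$

Let $u_S=\hat u_S$ for $x<\psi_S$, and $u_S=-b$ for $x>\psi_S$. By (5.6), the front has velocity $-s$ where its left state is $0$, and $-sb/(b+\sigma)$ where its left state is $\sigma$. These are the Rankine–Hugoniot speeds for $f$. Since $g(u_S)\equiv0$, the function $u_S$ is a weak solution. By (5.2) and (5.7), the normal flux $f-(\partial_y\psi_S)g$ is convex on $[-b,\sigma]$. Thus $u_S$ is an entropy solution.

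We define the data by

$$u_a=u^*=u_\emptyset(0),\qquad u_b=u_{\{1,\dots,n\}}(0)=u_a+\sigma\mathbf 1_K,$$

$$u_d=\begin{cases}\sigma,&x<-\lambda,\\ -b,&x>\psi_d(y)\ \text{ or }\ (x,y)\in P,\\ 0,&\text{otherwise},\end{cases}\qquad \psi_d(y):=\frac\mu bD\Big(\frac y\rho\Big).$$

They will be cut off far from the origin in Sect. 5.5. For an admissible control, we introduce

$$\Pi=\iint_Pu(T)\,dx\,dy,\qquad \Theta=\iint_{x>0}|u(T)-u_d|\,dx\,dy .$$

**Lemma 5.1** *If $S$ satisfies (5.1), then the control $u_S(0)$ gives $\Pi=B\delta M$ and $\Theta\le Cn^3\delta^2M$.*

*Proof* The first claim follows from (5.4), since $\sum_Sc_i=B$. At $t=T$, equation (5.6) gives

$$0\le\sum_{i\in S}m_i-b\psi_S\le\sigma\psi_S .$$

Hence $\|\psi_S\|_1\le Cn^2M$, and (5.5) yields $\|\psi_S-\psi_d\|_1\le Cn^3\delta^2M$. It remains to note that $\Theta\le b\|\psi_S-\psi_d\|_1+\sigma\|\psi_S\|_1$. $\square$

### 5.4 Arbitrary admissible controls

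Let $u_0$ be any measurable function between $u_a$ and $u_b$. By comparison, $u_\emptyset\le u\le u_{\{1,\dots,n\}}$. In particular:

- $0\le u\le\sigma$ for $x<x_s(t)$, and $u=-b$ for $x>x_s(t)+\ell$;
- in $\{x>-\lambda\}$, positive values of $u$ occur only in $K$;
- in $\{x>0\}$, the function $u(T)-u_d$ vanishes outside $Z:=(0,\ell)\times(-\rho,(n+1)\rho)$, and $|Z|\le Cn^2M$.

**Lemma 5.2** *If $\Pi\le(B+\frac34)\delta M$ and $\Theta\le M/8$, then (5.1) has a solution.*

*Proof* *Step 1: Selection of the intervals.* Let $\hat u$ be the solution with initial datum $\max(u_0,0)$, that is, without the strong shock. It lies between $\hat u_\emptyset$ and $\hat u_{\{1,\dots,n\}}$ for all $t\ge0$. In $\{x<x_s(t)\}$, both $u$ and $\hat u$ take values in $[0,\sigma]$, where $|F'|<s$. Inequality (2.1) on this shrinking half-plane gives

$$u=\hat u\quad\text{for }x<x_s(t). \tag{5.8}$$

The function equal to $\hat u/\sigma$ in $K_i$ and to $\theta^0$ elsewhere is an entropy solution of (4.1), because the entropy conditions are local. We apply Lemma 4.1 at $\tau=T\delta^{-64}$. In the variables (5.3), the sets $A_i$ and $P_i$ have areas at least $c\delta^2$ and $c\delta^3$. The averages of $\theta=\hat u(T)/\sigma$ therefore satisfy

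$$\langle\theta\rangle_{A_i}\,\langle1-\theta\rangle_{P_i}\le C\delta^{8-5}\le\delta^2 .$$

Define $S=\{i:\langle\theta\rangle_{A_i}\ge\delta\}$. For $i\in S$ we obtain $\langle\theta\rangle_{P_i}\ge1-\delta$. By (5.4), (5.8) and the bound on $\Pi$, it follows that $(1-\delta)\sum_Sc_i\le B+\frac34$. Since the $c_i$ and $B$ are integers and $3n^2\delta<1/4$,

$$\sum_{i\in S}c_i\le B. \tag{5.9}$$

*Step 2: Transport along the strong shock.* The difference $u-u_\emptyset$ is nonnegative and compactly supported. Let $\chi(r)=\min(r^+,\ell)$. Since $f(-b)=sb$, conservation gives

$$\frac d{dt}\iint\chi(x-x_s(t))\,(u-u_\emptyset)\,dx\,dy=\iint_{0<x-x_s<\ell}\big(f(u)+su\big)\,dx\,dy .$$

The integral on the left vanishes at $t=0$ and is nonnegative at $t=T$. For $u\in[-b,0]$, convexity gives $f(u)+su\le-c|u|(u+b)$. For $u\in(0,\sigma]$, we have $f(u)+su\le s\sigma$, and each point of $K$ spends a time at most $\ell/s$ in the moving strip. Moreover, $|g(u)|\le C|u|(u+b)$ on $[-b,0]$ by (5.2). We conclude that

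$$\int_0^T\!\!\iint_{\{u<0\}}|g(u)|\,dx\,dy\,dt\le C\ell\sigma|K|\le Cn^2\delta^4\rho M, \tag{5.10}$$

where we used (5.4) and $\ell\le Cn\delta^6\rho$.

*Step 3: Mass balance.* The function

$$w=u-\hat u+b\mathbf 1_{\{x>x_s(t)\}}$$

is compactly supported. It satisfies a conservation law whose $y$-flux is $g(u)-g(\hat u)$. By comparison and (5.8), it vanishes up to the time $T-n\rho/s$, since the strong shock has not yet reached $K$.

Fix $k\in\{0,\dots,n-1\}$, and let $\varphi(y)$ be the tent function of height $2$ on $(k\rho,(k+1)\rho)$. Then $\int\varphi=\rho$ and $|\varphi'|\le4/\rho$. Values of $u$ or $\hat u$ in $(0,\sigma)$ occur only in $K$, and for such values $|g|\le C\sigma^2$. Hence, by (5.4) and (5.10),

$$\Big|\iint\varphi\,w(T)\,dx\,dy\Big|\le\frac C\rho\big(n^2\delta^4\rho M+n\rho\,\sigma^2|K|\big)\le Cn^2\delta^2M. \tag{5.11}$$

By (5.8), $w(T)=0$ for $x<0$. For $x>0$, we have $w(T)=(u(T)+b)-\hat u(T)$. The first term satisfies

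$$\iint_{x>0}\varphi\,(u(T)+b)\,dx\,dy\ge\int\varphi\,b\psi_d\,dy-2\Theta\ge\big(D_k-\tfrac14\big)M .$$

The tips with $i\notin S$ contain a total mass at most $Cn^2\delta M$. Thus, by (5.5), the second term satisfies

$$\iint_{x>0}\varphi\,\hat u(T)\,dx\,dy\le M\sum_{i\in S,\ p_i\le k<q_i}w_i+Cn^3\delta M .$$

For small $\delta_0$, these bounds and (5.11) show that $D_k$ exceeds the last sum by at most $1/2$. Both numbers are integers, so

$$D\le\sum_{i\in S}w_i\mathbf 1_{(p_i,q_i)}\quad\text{a.e.}$$

By (5.9), the integral of the right-hand side is at most that of $D$. Equality follows. $\square$

### 5.5 Hardness results

Let $J_0=b^2|P|/2$. On $P$, we have $\frac12(u-u_d)^2=\frac12b^2+bu+\frac12u^2$. If (5.1) is solvable, then Lemma 5.1 and (5.4) give

$$\inf J\le J_0+bB\delta M+Cn^3\delta^2M+C\sigma^2|K|\le J_0+\big(B+\tfrac14\big)b\delta M .$$

On the other hand, every admissible control satisfies $\Pi\ge0$ and, by the Cauchy–Schwarz inequality,

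$$J\ge J_0+b\Pi+\frac{\Theta^2}{2|Z|}.$$

If $J\le J_0+(B+\frac12)b\delta M$, then $\Pi\le(B+\frac12)\delta M$ and $\Theta^2\le Cn^4\delta M^2\le M^2/64$. Lemma 5.2 then shows that (5.1) is solvable. The solvable and unsolvable cases are thus separated by the gap $b\delta M/4$, which is bounded below by an inverse polynomial in $n$.

It remains to obtain an instance in the sense of Sect. 2. We return to the original coordinates and state variable, and set all data to zero outside $Q$, where $R$ is a sufficiently large constant. By finite speed of propagation, the region influenced by this cutoff is disjoint from the region influenced by the control. Hence $J$ changes by an additive constant, which can be computed to the required accuracy by Remark 2.1. Finally, we resample the data as in Remark 2.2. We have established the following result.

**Theorem 5.1** *Assume (A1), (A2) and $W\not\equiv0$ on $I$, and fix rational $T>0$ and $\alpha\ge0$. Then it is NP-hard to approximate the optimal value of (1.1a)–(1.1c) within $\varepsilon$, with $1/\varepsilon$ given in unary. This holds even if $u_d$ and $u^*$ take values in $I$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\varepsilon$-optimal step functions in time polynomial in $N$ and $1/\varepsilon$.*

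We next remove the dependence of the bounds on the position. Assume that $\alpha>0$ and that $\mathbf n\cdot F''>0$ on $I$ for some vector $\mathbf n$, which we may take rational.

We first replace the tracking term by a linear functional. Let $\omega=1$ on $P$, $\omega=\operatorname{sgn}(x-\psi_d(y))$ on $Z$, and $\omega=0$ elsewhere. For every admissible control,

$$\mathcal L(u_0):=\iint\omega\,u(T)-\iint_Z\omega\,u_d=\Pi+\Theta-2\iint_{0<x<\psi_d}u(T)^+=\Pi+\Theta+\mathcal O(n^2\sigma M).$$

By Lemmas 5.1 and 5.2, $\inf\mathcal L\le(B+\frac14)\delta M$ if (5.1) is solvable, and $\inf\mathcal L\ge(B+\frac12)\delta M$ otherwise. All estimates remain uniform if the evolution starts at any time in $[0,T/2]$.

We now work in the original variables, with the data cut off outside $Q$. For a function $v$ with values in $I$, define $v^\kappa$ in $Q$ by

$$v^\kappa=\begin{cases}m_+,&\text{if the fractional part of }\mathbf n\cdot(x,y)/\kappa\text{ is less than }\dfrac{v-m_-}{m_+-m_-},\\ m_-,&\text{otherwise},\end{cases}$$

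and let $v^\kappa=0$ outside $Q$. This operation preserves order.

A $\kappa$-periodic 1-D solution with a uniformly convex flux differs from its mean by at most $C\kappa/t$ [14]. Let $v$ be any of the cut-off data $u_S(0)$, and put $t_1=\kappa^{1/2}$. Applying this decay estimate outside the $Ct_1$-neighborhood of the jumps of $v$ and of $\partial Q$, we obtain

$$\|\mathcal S_{t_1}v^\kappa-\mathcal S_{t_1}v\|_1\le Cn\kappa^{1/2}.$$

By comparison, if $u_a^\kappa\le u_0\le u_b^\kappa$, then $\mathcal S_{t_1}u_0$ is within $Cn\kappa^{1/2}$ in $L^1$ of a function between $\mathcal S_{t_1}u_a$ and $\mathcal S_{t_1}u_b$. We restart the evolution at $t_1$ and use contraction. For a suitable inverse polynomial $\kappa$, the infimum of $\mathcal L$ over $u_a^\kappa\le u_0\le u_b^\kappa$ still separates the two cases, with at least half the gap.

Finally, define $\vartheta$ in $Q$ to be $1$ where $u_a^\kappa=m_+$ and $-1$ where $u_b^\kappa=m_-$. Let $\vartheta=0$ everywhere else. We allow all controls with values in $I$ that vanish outside $Q$, and take the new target $-a\omega$ and reference state $a\vartheta/\alpha$, where $a>0$ is large. Expanding the squares gives

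$$\frac{J(u_0)}a=\text{const}+\mathcal L(u_0)-\iint\vartheta\,u_0+\mathcal O(1/a),$$

with an explicit constant.

Suppose that truncating $u_0$ to $[u_a^\kappa,u_b^\kappa]$ moves it by a distance $d$ in $L^1$. This lowers $-\iint\vartheta u_0$ by exactly $d$. It raises $\mathcal L$ by at most $d$, since $|\omega|\le1$. We may therefore restrict the minimization to truncated controls, on which $\iint\vartheta u_0$ is a known constant. Taking $a$ polynomially large and resampling, we obtain the following result.

**Theorem 5.2** *Assume (A1), (A2) and $W\not\equiv0$, and let some linear combination of $f$ and $g$ be uniformly convex on $I$. Fix rational $T>0$ and $\alpha>0$. Then approximating the optimal value remains NP-hard when $u_a\equiv m_-$ and $u_b\equiv m_+$ in $Q$, if $u_d$ and $u^*$ are allowed to take polynomially large values.*

**Remark 5.1** Theorems 3.1 and 5.1 cover every flux satisfying (A1) and (A2) with $F''\ne0$, and in particular every such flux with a uniformly convex component. They leave open the fluxes for which $W\equiv0$ and $F''$ has a zero.

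**Remark 5.2** The hardness results are worst-case statements, and their targets are not attainable. They are therefore consistent with the successful computations in [3]. We make no hardness claim for the problem without bounds, or for constant bounds with $\alpha=0$.
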